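# The Approximation Threshold of Minimal-Change Tuning in Multi-dimensional Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a classifier means changing its parameters so that one output meets a requirement while all outputs change as little as possible. We determine how closely the least possible change, measured in log odds ratios, can be approached in polynomial time for multi-dimensional Bayesian network classifiers. If each feature has at most $d$ class parents, a balanced adjustment of the class priors comes within a factor $\kappa_d$ of the best adjustment of all parameters, where $d^2\le\kappa_d\le\pi^2d^2/4$. Achieving any smaller factor is NP-hard. For classifiers with $N$ parameters and no bound on $d$, the best factor that can be certified is $\Theta(\log^2N)$ unless P = NP. It is $\Theta(\log N)$ if the parameters of the observed feature values are bounded away from 1. Balanced tuning, with one odds ratio per table, attains each of these thresholds.

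## 1 Introduction

A multi-dimensional Bayesian network classifier (MDC) assigns to an instance a combination of values of several class variables [9]. When such a classifier is learned from data, an expert may find that the right combination receives too little probability. The parameters must then be corrected. Since the instances share these parameters, the correction should disturb the classifier as little as possible.

The usual measure of disturbance is the odds-ratio distance of Chan and Darwiche [7]. These authors tune one probability table by equal log-odds changes, and extend the approach to several tables at a cost exponential in their number [6]. Kwisthout and van der Gaag showed that tuning is intractable in general networks [13]. Later methods include gradient-based heuristics [3] and region verification, which has been demonstrated for up to eight parameters [14]. For MDCs, Bolt and van der Gaag introduced *balanced tuning*, in which selected parameters are tied by their odds ratios, and bounded its effect on all outputs [4,5]. They asked in [4] whether balancing has optimality properties for the odds-ratio measure, and how the parameters should be selected.

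In this paper we answer both questions for balanced tuning in which each table has its own odds ratio. We show that every tuning, however many parameters it changes, is dominated by a balanced one whose disturbance is larger by at most a polylogarithmic factor. A linear or convex program selects the tables and their odds ratios. We then show that no polynomial-time method has a better worst-case guarantee, unless P = NP. The two bounds coincide exactly when the number of class parents is bounded, and up to a constant factor otherwise. We know of no earlier approximation threshold for minimal-change tuning.

Our analysis relates tuning to fractional block sensitivity, a notion from query complexity. Its quadratic bound in the degree of a polynomial is due to Kulkarni and Tal [12] and to Anshu, Ben-David and Kundu [1], whose argument we adapt. The logarithmic guarantee requires a further inequality, which we prove here.

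Section 2 defines the tuning problem, and Sect. 3 gives two covering inequalities. Section 4 contains the main results, Sect. 5 gives examples, and Sect. 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Multi-dimensional Classifiers

As in [4], an MDC is a Bayesian network over class variables $\mathbf C=\{C_1,\dots,C_n\}$ and feature variables $\mathbf F\neq\emptyset$, in which the class variables have no parents. The arcs among the features are unrestricted. Every variable has finitely many values, and at least two.

The *scope* $S_V$ of a variable $V$ is $\{j\}$ if $V=C_j$. For a feature, it is the set of indices of its class parents. The *width* $d$ is the largest size of a scope, and $N$ is the number of table entries. Thus $d\le\log_2N$.

We fix a complete instance $\mathbf f$ and a desired class combination, whose values we rename so that it reads $\mathbf 0$. A class combination $\mathbf z$ *hits* a set $S$ if $z_j\ne0$ for some $j\in S$. We write $h_S(\mathbf z)=1$ in that case, and $h_S(\mathbf z)=0$ otherwise. The superscript $o$ marks original values. We assume throughout that
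$$\Pr{}^o(\mathbf z,\mathbf f)>0\quad\text{for all }\mathbf z .$$

Let $\theta_V(\mathbf z)$ be the entry of the table of $V$ that is compatible with $(\mathbf z,\mathbf f)$. The classifier has *margin* $\eta\in[0,\frac12]$ at $\mathbf f$ if $\theta^o_F(\mathbf z)\le1-\eta$ for all $\mathbf z$ and all features $F$ with non-empty scope. Margin 0 is no restriction. We take $\eta$ to be rational and read $1/0$ as $\infty$.

### 2.2 Tunings, Distances and Goals

A *tuning* is any new set of tables for the same graph that has the same zero entries. Its *gain* against $\mathbf z$ is
$$g(\mathbf z)=\ln\frac{\Pr(\mathbf 0\mid\mathbf f)}{\Pr(\mathbf z\mid\mathbf f)}-\ln\frac{\Pr^o(\mathbf 0\mid\mathbf f)}{\Pr^o(\mathbf z\mid\mathbf f)} .$$
The factorisation of the network gives
$$g=\sum_Vg_V,\qquad g_V(\mathbf z)=\ln\frac{\theta_V(\mathbf 0)}{\theta^o_V(\mathbf 0)}-\ln\frac{\theta_V(\mathbf z)}{\theta^o_V(\mathbf z)} . \tag{1}$$
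Each $g_V$ depends only on the coordinates in $S_V$ and vanishes at $\mathbf 0$.

Write $\operatorname{osc}T=\max T-\min T$. The Chan–Darwiche distance between two distributions with the same support is the oscillation of their log ratio on that support. It bounds the change in the log odds of every event [7]. We consider three measures of disturbance:

- $D_{\rm out}$ is the largest distance between $\Pr(\mathbf C\mid\mathbf f')$ and $\Pr^o(\mathbf C\mid\mathbf f')$ over all possible complete instances $\mathbf f'$;
- $D_{\rm part}$ is the same maximum over all possible complete, partial and empty instances;
- $D_{\rm joint}$ is the distance between the two joint distributions.

They satisfy $\operatorname{osc}g\le D_{\rm out}\le D_{\rm part}\le D_{\rm joint}$. Unless stated otherwise, $D$ is any one of the three. The quantity bounded in [4], the largest log-odds change of a single class combination given any instance, lies between $D_{\rm part}/2$ and $D_{\rm part}$.

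A *threshold goal* requires $\Pr(\mathbf 0\mid\mathbf f)\ge q$ for some $q\in(0,1)$. A *ranking goal* lists rival combinations $\mathbf z^l\neq\mathbf 0$ and rational numbers $b_l$, and requires $g(\mathbf z^l)\ge b_l$ for all $l$. It thus prescribes how much more probable than each rival the desired combination must be. We write OPT for the infimum of $D$ over all tunings that meet the goal.

## 3 Covering the Gain of a Tuning

Let $T$ be a real function on a product of $n$ finite sets that contain 0, with $T(\mathbf 0)=0$. Let $\mathcal S$ be a family of non-empty subsets of $\{1,\dots,n\}$ that includes all singletons. We call $T$ *$\mathcal S$-local* if $T=\sum_{S\in\mathcal S}T_S$, where $T_S$ depends only on the coordinates in $S$ and $T_S(\mathbf 0)=0$. It is *$d$-local* if the sets can be taken of size at most $d$. By (1), every gain is local with respect to the non-empty scopes.

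**Definition 1.** *The cover number of $T$ is*
$$\operatorname{cov}_{\mathcal S}(T)=\min\Big\{\sum_{S\in\mathcal S}w_S\ :\ w\ge0,\ \ \sum_{S\in\mathcal S}w_Sh_S(\mathbf z)\ge T(\mathbf z)\text{ for all }\mathbf z\Big\}.$$
*We write $\operatorname{cov}(T)$ if $\mathcal S$ consists of the singletons. The constant $\kappa_d$ is the supremum of $\operatorname{cov}(T)$ over all $d$-local $T$ with $\operatorname{osc}T\le1$, on all finite product sets.*

The number $\operatorname{cov}(T)$ is a one-sided form of fractional block sensitivity. The following upper bound adapts that of [1] to multi-valued variables.

**Proposition 1.** *For all $d\ge1$, we have $d^2\le\kappa_d\le\pi^2d^2/4$.*

If the cover may use the sets on which $T$ is built, a logarithmic bound holds.

**Proposition 2.** *Let $T$ be $\mathcal S$-local, and let $A=\sum_{S\in\mathcal S}3^{|S|}$.*

*(a) We have $\operatorname{cov}_{\mathcal S}(T)\le24\lceil\ln A\rceil\cdot\operatorname{osc}T$.*

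*(b) If all terms $T_S$ are non-negative, then $\operatorname{cov}_{\mathcal S}(T)\le e\cdot\max T$.*

The closest result to (a) that we know bounds the monotone block sensitivity of a Boolean function by the squared logarithm of its number of monomials [11].

## 4 Optimality of Balanced Tuning

### 4.1 The Guarantee

We use the monotone directions of adjustment from [4], with one odds ratio per table as in [6].

**Definition 2.** *Choose a shift $\delta_V\ge0$ for each variable with non-empty scope. The corresponding balanced tuning multiplies the odds of the entry $\theta_V(\mathbf 0)$ by $e^{\delta_V}$. If $V$ is a feature, it also divides the odds of each other entry of the form $\theta_V(\mathbf z)$ by $e^{\delta_V}$. The remaining entries of each row co-vary proportionally, and deterministic rows are left alone. We put*
$$\|\delta\|=\sum_j\delta_{C_j}+2\sum_F\delta_F,\qquad \ell_\delta=\sum_j\delta_{C_j}h_{\{j\}}+\eta\sum_F\delta_Fh_{S_F}.$$

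The first claim below is the bound of [4], stated for separate odds ratios.

**Proposition 3.** *In a classifier with margin $\eta$, a balanced tuning has $D_{\rm joint}\le\|\delta\|$, and its gain is at least $\ell_\delta$.*

One balanced tuning can match an arbitrary tuning against all rivals at once.

**Theorem 1.** *Consider an MDC with width $d$, $N$ parameters and margin $\eta$, and let*
$$\rho=\min\{\kappa_d,\ 80\,\eta^{-1}\log_2N\}.$$
*For every tuning, with gain $g$, there are shifts $\delta$ such that $\ell_\delta\ge g$ everywhere and $\|\delta\|\le\rho\cdot\operatorname{osc}g$. The factor $\kappa_d$ is obtained by shifting class priors only.*

In particular, $\rho\le\frac{\pi^2}4\log_2^2N$ for every classifier. Parameter selection now reduces to minimising $\|\delta\|$ over $\delta\ge0$. For a ranking goal, the constraints are
$$\ell_\delta(\mathbf z^l)\ge b_l\quad\text{for all }l. \tag{2}$$
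For a threshold goal, the single constraint is
$$\sum_{\mathbf z\ne\mathbf 0}\Pr{}^o(\mathbf z\mid\mathbf f)\,e^{-\ell_\delta(\mathbf z)}\le\frac{1-q}q\,\Pr{}^o(\mathbf 0\mid\mathbf f). \tag{3}$$

**Corollary 1.** *Let $B$ be the minimum of $\|\delta\|$ subject to (2) or (3). The minimising balanced tuning meets the goal, and its disturbance satisfies*
$$\mathrm{OPT}\le D\le B\le\rho\cdot\mathrm{OPT}.$$

With (2) we have a linear program. It needs no inference and is solved in polynomial time for every MDC, whatever its treewidth. With (3) we have a convex program. Its constraint and gradient are evaluated by one propagation, after each table is multiplied by a factor on its own scope.

### 4.2 Matching Lower Bounds

We state the lower bounds for ranking goals, so that they do not rest on the hardness of computing an output probability. An algorithm *certifies a factor $r$* if it computes a number $B$ with $\mathrm{OPT}\le B\le r\cdot\mathrm{OPT}$. Any method that returns a tuning with a guaranteed bound of at most $r\cdot\mathrm{OPT}$ on its disturbance does so.

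**Theorem 2.** *Suppose that $\mathrm P\ne\mathrm{NP}$. The following hold for ranking goals, for each of the three measures.*

*(a) Let $d\ge2$ and $1\le r<\kappa_d$. On classifiers of width at most $d$, no polynomial-time algorithm certifies the factor $r$. Nor does any such algorithm always find a tuning that meets the goal with $D\le r\cdot\mathrm{OPT}$.*

*(b) There is an absolute constant $\gamma>0$ such that, for every $\eta\in[0,\frac12]$, no polynomial-time algorithm certifies the factor*
$$\gamma\cdot\min\{\log_2^2N,\ \eta^{-1}\log_2N\}$$
*on all sufficiently large classifiers with margin $\eta$.*

Hence $\kappa_d$ is the exact approximation threshold at width $d$. Without a bound on the width, Corollary 1 is optimal in both $N$ and $\eta$, up to an absolute constant.

### 4.3 Classifiers Without Feature Arcs

The proof of Theorem 2 uses arcs among the features and deterministic entries. Without feature arcs the guarantee improves, provided that the disturbance takes partial instances into account.

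**Theorem 3.** *Consider MDCs without arcs among their features, and let $D$ be $D_{\rm part}$ or $D_{\rm joint}$.*

*(a) Corollary 1 holds with $\rho$ replaced by $2e\cdot\min\{d,2/\eta\}$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $\gamma'>0$ such that, for all sufficiently large $d$, no polynomial-time algorithm certifies the factor $\gamma'd/\log^2d$ for ranking goals at width $d$. This holds even if all variables are binary and all parameters are positive.*

For these classifiers and a fixed positive margin, balanced tuning is thus within a constant factor of optimal at every size and width.

## 5 Tuning Two Example Classifiers

The example of [4] has two binary class variables. From the figures reported there, the desired combination has probability 0.29, up to rounding. The combinations that differ from it in the first, the second and both variables have probabilities 0.11, 0.35 and 0.25. The goal is $q=0.40$. For shifts $\delta_1,\delta_2$ of the two priors, (3) reads
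$$0.11\,e^{-\delta_1}+0.35\,e^{-\delta_2}+0.25\,e^{-\delta_1-\delta_2}\le0.435 .$$
The optimum has $\delta_1=0$ and $e^{\delta_2}\approx1.85$, and feature shifts do not improve it. All output odds therefore change by a factor in $[0.54,1.85]$. The interval guaranteed in [4] is $[0.16,6.10]$. Every tuning must change the odds of the desired combination by a factor of at least 1.63, so ours is within a factor of about 1.25 of optimal.

To see how a larger gap arises, take twelve binary class variables and one binary feature for each pair, with $\theta^o_F\equiv0.1$. We require a gain $b>0$ against each combination with a single non-zero value. The linear program shifts each prior by $b$, so $B=12b$. Alternatively, we may multiply $\theta_F$ by $e^{-b/11}$ in the rows where the two parents of $F$ disagree. This also meets the goal. Since at most 36 pairs can disagree at once, it has $D_{\rm joint}\le36b/(11\cdot0.9)<3.64b$. The saving depends on which rows can be active together, and Theorem 2 exploits the difficulty of deciding this.

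## 6 Conclusions

We determined the approximability of minimal-change tuning for multi-dimensional classifiers, and showed that balanced tuning with one odds ratio per table attains it. At bounded width, adjusting the class priors already gives the best worst-case guarantee. Feature tables lower the guarantee from order $\log^2N$ to order $\log N$ when the margin is a positive constant. We have not optimised the constant in this second bound, which matters only for large widths.

Our results concern one instance and classifiers without arcs among their class variables. Goals involving many instances remain to be studied. The value of $\kappa_d$ within the interval of Proposition 1 is also left open, as is the question whether Theorem 2 holds for strictly positive tables.

## Appendix

We use three standard facts.

*Markov's inequality.* A polynomial $\varphi$ of degree at most $K$, with oscillation at most $\omega$ on $[0,\tau]$, has $|\varphi'(0)|\le K^2\omega/\tau$.

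*Chebyshev polynomials.* There is a polynomial $p_k$ of degree $k$ with $p_k(\sin^2x)=\sin^2(kx)$. It maps $[0,1]$ into $[0,1]$, with $p_k(0)=0$ and $p_k'(0)=k^2$.

*Linear programming duality.* For non-negative weights $\nu$ on the points $\mathbf z\ne\mathbf 0$, write $\nu(T)=\sum_{\mathbf z}\nu(\mathbf z)T(\mathbf z)$. Then
$$\operatorname{cov}_{\mathcal S}(T)=\max\{\nu(T):\nu(h_S)\le1\text{ for all }S\in\mathcal S\}. \tag{4}$$
The maximum is attained at a rational $\nu$.

We write $\mathbf 1_v$ for the $v$th unit vector, $\|\cdot\|_\infty$ for the maximum norm, and $g_{\mathbf C}=\sum_jg_{C_j}$.

**Proof of Proposition 1.** On $\{0,1\}^n$, the function $T(\mathbf z)=p_d(\sum_jz_j/n)$ is $d$-local and has $\operatorname{osc}T\le1$. The constraints at the unit vectors give $\operatorname{cov}(T)\ge n\,p_d(1/n)$, which tends to $d^2$.

For the upper bound we follow [1]. Let $T$ be $d$-local with $\operatorname{osc}T\le1$, and let $\nu$ be rational and optimal in (4) for the singletons. Choose a positive integer $k$ such that $k\nu$ is integral. Form a list $\mathbf z^1,\dots,\mathbf z^M$ in which each $\mathbf z$ occurs $k\nu(\mathbf z)$ times. Each coordinate is non-zero in at most $k$ members of the list. Put
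$$m=\lceil\pi\sqrt k/2\rceil,\qquad\sigma(s)=p_m\big(s\sin^2(\pi/2m)\big).$$
Then $\sigma(0)=0$, $\sigma(1)=1$, and $0\le\sigma\le1$ on $[0,k]$. Moreover, $\sigma(s)/s$ is a polynomial.

For $\mathbf y\in\{0,1\}^M$ and $a\ne0$, let $s_{ja}=\sum_{l:z^l_j=a}y_l$ and $s_j=\sum_{a\neq0}s_{ja}$. Draw independent $X_1,\dots,X_n$, where $X_j$ equals $a\neq0$ with probability $s_{ja}\,\sigma(s_j)/s_j$, and equals 0 with probability $1-\sigma(s_j)$. These probabilities are polynomials of degree at most $m$ in $\mathbf y$. Hence $P(\mathbf y)=\mathbb E\,T(\mathbf X)$ has degree at most $dm$. Its values lie in $[\min T,\max T]$, with $P(\mathbf 0)=0$ and $P(\mathbf 1_l)=T(\mathbf z^l)$.

Let $\varphi(x)$ be the mean of $P$ when the $y_l$ are independent bits with mean $x$. This is a polynomial of degree at most $dm$, with oscillation at most 1 on $[0,1]$. Also, $\varphi'(0)=\sum_lT(\mathbf z^l)=k\,\nu(T)$. Markov's inequality gives $\nu(T)\le d^2m^2/k$. Letting $k$ grow proves the claim. □

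**Proof of Proposition 2.** Let $\nu$ be feasible in (4). Consider a Poisson process in which points with mark $\mathbf z$ arrive at rate $\nu(\mathbf z)$. Let $X_j(t)$ be the first non-zero $j$th coordinate among the marks that have arrived by time $t$, or 0 if there is none.

Suppose that $H$ depends only on the coordinates in some $S\in\mathcal S$, and that $H(\mathbf 0)=0$. Only marks that hit $S$ affect $H(\mathbf X(t))$, and they arrive at rate $\lambda=\nu(h_S)\le1$. Conditioning on their number gives
$$\mathbb E\,H(\mathbf X(t))=e^{-\lambda t}\sum_{k\ge1}\frac{(\lambda t)^k}{k!}\,\mu_k . \tag{5}$$
Here $\mu_k$ is an average of values of $H$ that does not depend on $t$, and $\lambda\mu_1=\nu(H)$. Put $\varphi(t)=\mathbb E\,T(\mathbf X(t))$.

For (b), apply (5) to each $T_S$ at $t=1$ and keep only the term $k=1$. This gives $\max T\ge\varphi(1)\ge\nu(T)/e$.

For (a), we may assume that $\operatorname{osc}T=1$. We first choose a decomposition with small terms. Let $\mathbf z|_Q$ agree with $\mathbf z$ on $Q$ and be 0 elsewhere. By Möbius inversion,
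$$T=\sum_{R\neq\emptyset}T^R,\qquad T^R(\mathbf z)=\sum_{Q\subseteq R}(-1)^{|R\setminus Q|}\,T(\mathbf z|_Q).$$
We have $T^R(\mathbf 0)=0$ and $\|T^R\|_\infty\le2^{|R|-1}$. By locality, $T^R$ vanishes unless $R$ lies in a member of $\mathcal S$. Assigning each remaining $R$ to one such member gives a decomposition with
$$\sum_{S\in\mathcal S}\|T_S\|_\infty\le A/2. \tag{6}$$

By (5) and (6), $\varphi(t)=\sum_ka_kt^k$ for all $t\geq0$, with $a_1=\nu(T)$ and $|a_k|\le\frac A2\cdot2^k/k!$. Let $K=\lceil\ln A\rceil$ and $\tau=K/(2e^2)$. For $0\le t\le\tau$,
$$\sum_{k>K}|a_k|t^k\le\frac A2\sum_{k>K}\Big(\frac{2e\tau}k\Big)^k\le\frac A2\cdot\frac{e^{-K}}{e-1}<0.3 .$$
The values of $\varphi$ lie in $[\min T,\max T]$. Its Taylor polynomial of degree $K$ therefore has oscillation at most 1.6 on $[0,\tau]$. Markov's inequality gives $\nu(T)\le1.6K^2/\tau=3.2e^2K\le24K$. □

**Proof of Proposition 3.** Multiplying the odds of an entry $\theta$ by $e^x$ multiplies that entry by $e^x/(1-\theta+\theta e^x)$, and the rest of its row by $1/(1-\theta+\theta e^x)$. The logarithms of these factors differ by $|x|$ and lie in $[-|x|,|x|]$. The log ratio of new to original entries thus has oscillation $\delta_V$ in a class table, and at most $2\delta_V$ in a feature table. Summing gives $D_{\rm joint}\le\|\delta\|$.

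The same formulas give $g_{C_j}=\delta_{C_j}h_{\{j\}}$. For a feature $F$, the entry $\theta_F(\mathbf 0)$ does not decrease. If $\mathbf z$ hits $S_F$, then the entry $\theta=\theta^o_F(\mathbf z)$ is divided by
$$\theta+(1-\theta)e^{\delta_F}\ge e^{(1-\theta)\delta_F}\ge e^{\eta\delta_F}.$$
Hence $g_F\ge\eta\,\delta_Fh_{S_F}$. □

**Proof of Theorem 1.** The gain $g$ is $d$-local, so $\operatorname{cov}(g)\le\kappa_d\operatorname{osc}g$. Using the weights of an optimal cover as shifts of the priors gives the first bound.

Now let $\eta>0$, and let $\mathcal S$ consist of the non-empty scopes. The table of $V$ has at least $2^{|S_V|}$ entries, so $A\le N^{\log_23}$. Since $N\ge4$, we get $\lceil\ln A\rceil\le1.6\log_2N$. Proposition 2(a) yields a cover $w$ of $g$ with total weight at most $40\log_2N\cdot\operatorname{osc}g$. For each $S\in\mathcal S$, choose one variable with scope $S$. Give it the shift $w_S$ if it is a class variable, and $w_S/\eta$ otherwise. All other shifts are 0. Then $\ell_\delta\ge g$ and $\|\delta\|\le(2/\eta)\sum_Sw_S$. □

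**Proof of Corollary 1.** A tuning meets the goal exactly when (2) or (3) holds with its gain in place of $\ell_\delta$. Both conditions are preserved when the gain increases pointwise. By Proposition 3, the minimiser therefore meets the goal and has $D\le B$. By Theorem 1, any tuning that meets the goal with disturbance $D'$ yields feasible shifts with $\|\delta\|\le\rho D'$. □

The lower bounds rest on two lemmas. For a binary feature $F$, define $\bar g_F$ as in (1), with $1-\theta_F$ in place of $\theta_F$.

**Lemma 1.** *Let $0<\eta\le\frac18$. Suppose that each entry $\theta^o_F(\mathbf z)$ equals $1-\eta$ (an ordinary row) or $\frac12$ (an anchor row), that $\mathbf 0$ selects an ordinary row, and that there is an anchor row. If a tuning has $\|\bar g_F\|_\infty\le\frac15$, then $|g_F(\mathbf z)|\le8\eta\,|\bar g_F(\mathbf z)|$ whenever $\mathbf z$ selects an ordinary row.*

**Proof.** Let $\mathbf z$ select an ordinary row and $\mathbf z^*$ an anchor row. Then
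$$\ln\frac{1-\theta_F(\mathbf z)}{\eta}-\ln\frac{1-\theta_F(\mathbf z^*)}{1/2}=\bar g_F(\mathbf z^*)-\bar g_F(\mathbf z)\le\frac25 .$$
So $1-\theta_F(\mathbf z)\le2\eta e^{2/5}\le4\eta$, and the same holds at $\mathbf 0$. The original entries at $\mathbf 0$ and $\mathbf z$ are equal. Hence $g_F(\mathbf z)$ and $\bar g_F(\mathbf z)$ are the increments of $\ln\theta$ and $\ln(1-\theta)$ between the same two points of $[1-4\eta,1)$. On this interval, the absolute ratio of their derivatives is $(1-\theta)/\theta\le8\eta$. □

**The reduction.** Let $T$ be $\mathcal S$-local on $Z=\prod_jZ_j$, and let $\Lambda\geq1$ be an integer with $\sum_S\|T_S\|_\infty\le\Lambda$. Let $\eta\in(0,\frac12]$ and $\varepsilon\in(0,1]$ be rational, and let $\Phi$ be a Boolean formula. Put $R=\lceil10\Lambda/(\eta\varepsilon)\rceil$ and $M=R|\mathcal S|$. Let $S_1,\dots,S_M$ run through $\mathcal S$ in $R$ consecutive rounds. We build the following classifier.

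- The class variable $C_j$ is uniform on $Z_j\cup\{*\}$, where $*$ is a new value.
- The variables $\mathbf Y$ of $\Phi$ and further variables $X_1,\dots,X_M$ are parentless features, each a fair bit. Deterministic features compute $\Phi(\mathbf Y)$ gate by gate, as in [8].
- The deterministic feature $G_i$ equals $X_i\wedge(\Phi(\mathbf Y)\vee F_{i-1})$, where $F_0$ stands for 1.
- The binary feature $F_i$ has as parents $G_i$ and the class variables in $S_i$. If $G_i=0$, then $F_i=0$. If $G_i=1$, then $F_i=1$ with probability $\frac12$ when some class parent has the value $*$, and with probability $1-\eta$ otherwise.

The instance $\mathbf f$ sets $\mathbf Y$ to zero, the formula gates accordingly, and all $X_i,G_i,F_i$ to 1. It is possible under every class combination, and the margin is $\eta$.

**Lemma 2.** *This classifier has the following properties.*

*(i) Every tuning has $\operatorname{osc}g_{\mathbf C}\le D$.*

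*(ii) If $\Phi$ is unsatisfiable and $0<\Delta\le1$, then some tuning has gain $\Delta T$ on $Z$ and $D\le\Delta(\operatorname{osc}T+\varepsilon)$.*

*(iii) If $\Phi$ is satisfiable, then every tuning with $D\le\frac1{10}$ has $\sum_i|g_{F_i}(\mathbf z)|\le16\eta D$ for all $\mathbf z\in Z$.*

**Proof.** (i) Take a possible instance in which all $X_i$ are 0. All $F_i$ then use deterministic rows. The posterior over $\mathbf C$ therefore equals the prior, both before and after tuning.

(ii) Extend $T$ and its terms by reading $*$ as 0. Multiply each entry $\theta=\theta^o_{F_i}(\mathbf z)$ by $e^{-x}$, where $x=\Delta T_{S_i}(\mathbf z)/R$. The gain is then $\Delta T$. We have $|x|\le\Delta\eta\varepsilon/10$, and the complementary entry is multiplied by $1+u$, where
$$|u|=\frac{\theta\,|1-e^{-x}|}{1-\theta}\le\frac{2|x|}\eta\le\frac{\Delta\varepsilon}5 .$$
The new rows are thus valid, and $|\ln(1+u)|\le2\Delta\varepsilon/5$.

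Since $\Phi$ is unsatisfiable, $G_i=X_i\wedge F_{i-1}$ in every possible joint assignment. In such an assignment, let $m$ be the number of leading ones in $F_1,\dots,F_M$. Then $F_{m+1}=0$ if $m<M$, and all later $F_i$ use deterministic rows. The first $m$ features comprise $k\le R$ full rounds and at most one incomplete round. The log ratio of the new to the original joint probability is therefore
$$-\frac kR\,\Delta T(\mathbf z)+\xi,\qquad|\xi|\le\frac{\Delta\Lambda}R+\frac{2\Delta\varepsilon}5\le\frac{\Delta\varepsilon}2 .$$
As $T(\mathbf 0)=0$, the number $\frac kRT(\mathbf z)$ lies in $[\min T,\max T]$. Hence $D_{\rm joint}\le\Delta(\operatorname{osc}T+\varepsilon)$.

(iii) Fix a satisfying value of $\mathbf Y$, so that $G_i=X_i$. Each pair $(G_i,F_i)$ can now independently be $(0,0)$, $(1,1)$ or $(1,0)$, under every class combination. For any disjoint index sets $I$ and $J$, the function
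$$g_{\mathbf C}+\sum_{i\in I}g_{F_i}+\sum_{i\in J}\bar g_{F_i}$$
is thus, up to sign and an additive constant, the log ratio of the posteriors at a possible complete instance. It vanishes at $\mathbf 0$, so its absolute value is at most $D$.

Fix any class combination $\mathbf z$ and take $J=\emptyset$. Let $I$ consist first of the indices with $g_{F_i}(\mathbf z)>0$, and then of those with $g_{F_i}(\mathbf z)<0$. Subtracting gives $\sum_i|g_{F_i}(\mathbf z)|\le2D$, which proves the claim for $\eta>\frac18$. In the same way, $\sum_i|\bar g_{F_i}(\mathbf z)|\le2D\le\frac15$. For $\eta\le\frac18$, the claim now follows from Lemma 1. □

**Proof of Theorem 2(a).** Choose a $d$-local $T$ with $\operatorname{osc}T\le1$ and $\kappa:=\operatorname{cov}(T)>r$. By continuity we may take $T$, and hence $\kappa$, to be rational. Choose a rational $\varepsilon\in(0,1]$ with $r(1+\varepsilon)<\kappa-\varepsilon$, and put
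$$\Delta=\frac1{10\kappa^2},\qquad\eta=\frac{\varepsilon}{16n\kappa^2}.$$
Given $\Phi$, apply the reduction, with the goal $g(\mathbf z)\ge\Delta T(\mathbf z)$ for all $\mathbf z\in Z\setminus\{\mathbf 0\}$. Apart from the part that computes $\Phi$, the construction has constant size.

If $\Phi$ is unsatisfiable, Lemma 2(ii) gives $r\cdot\mathrm{OPT}\le r(1+\varepsilon)\Delta<(\kappa-\varepsilon)\Delta$.

Suppose that $\Phi$ is satisfiable. Consider a tuning that meets the goal with $D\le\kappa^2\Delta=\frac1{10}$. By Lemma 2(iii), the weights $w_j=\operatorname{osc}g_{C_j}+16\eta D$ cover $g$ on $Z$, and hence cover $\Delta T$. Since $\sum_j\operatorname{osc}g_{C_j}=\operatorname{osc}g_{\mathbf C}$, we obtain
$$D\ge\operatorname{osc}g_{\mathbf C}\ge\kappa\Delta-16n\eta D\ge(\kappa-\varepsilon)\Delta. \tag{7}$$
A tuning with $D>\kappa^2\Delta$ exceeds this bound as well. Thus $\mathrm{OPT}\ge(\kappa-\varepsilon)\Delta$, and certifying the factor $r$ decides satisfiability.

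Finally, suppose that we are given a tuning that meets the goal with $D\le r\cdot\mathrm{OPT}$. Shifting the priors shows that $\mathrm{OPT}\le\kappa\Delta$, so $D\le\kappa^2\Delta$. If $\Phi$ is satisfiable, then (7) applies. Otherwise, $\operatorname{osc}g_{\mathbf C}\le D\le r(1+\varepsilon)\Delta$. Computing $\operatorname{osc}g_{\mathbf C}$ from the class tables to a fixed precision distinguishes the two cases. □

**Proof of Theorem 2(b).** Given $\Phi$ of length $|\Phi|\geq4$, put $d=\lceil\log_2|\Phi|\rceil$ and $n=d^2$. The function used for the lower bound in Proposition 1 would have too many terms. We construct one with $2^{O(d)}$ terms by applying $p_d$ to a walk operator, an idea borrowed from quantum walk search [15].

The Margulis–Gabber–Galil graph is an explicit 8-regular multigraph on $d^2$ vertices. Its adjacency matrix $W$ has second largest eigenvalue at most $5\sqrt2$ [10, Sect. 8]. Let $L=(8I-W)/32$, let $\beta=1/40$, and let $\mathbf u$ be the constant unit vector. The spectrum of $L$ lies in $[0,\frac12]$. We have $L\mathbf u=0$, and the eigenvalues on the orthogonal complement of $\mathbf u$ are at least $\beta$. For $\mathbf z\in\{0,1\}^n$, define
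$$H(\mathbf z)=L+\beta\operatorname{diag}(\mathbf z),\qquad T(\mathbf z)=\langle\mathbf u,\,p_d(H(\mathbf z))\,\mathbf u\rangle .$$
The spectrum of $H(\mathbf z)$ lies in $[0,1]$, so $0\le T\le1$. Also, $T(\mathbf 0)=0$.

*Locality.* Expand $\langle\mathbf u,H^k\mathbf u\rangle$, for $1\le k\le d$, as a sum over walks $v_0,\dots,v_k$ whose steps follow an edge or stay in place. Only diagonal entries of $H$ depend on $\mathbf z$, so each term depends only on $z_{v_1},\dots,z_{v_k}$. Hence $T$ is $\mathcal S$-local for the family of vertex sets of such walks $v_1,\dots,v_d$. We have $|\mathcal S|\le n9^d$, and by (6) we may take $\Lambda=3^d|\mathcal S|$.

*Values at the unit vectors.* Let $\lambda$ be the least eigenvalue of $H(\mathbf 1_v)$. Write a corresponding unit eigenvector as $\psi=a\mathbf u+b\mathbf u'$, where $\mathbf u'$ is a unit vector orthogonal to $\mathbf u$. Then
$$\beta(b^2+\psi_v^2)\le\lambda\le\langle\mathbf u,H(\mathbf 1_v)\mathbf u\rangle=\beta/n .$$
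So $b^2\le1/n$ and $a^2\ge\frac12$. Since $|a|/\sqrt n\le|\psi_v|+|b|$, we also have $\lambda\ge\beta a^2/(2n)\ge\beta/(4n)$. Now $d\arcsin\sqrt\lambda\le\pi/2$, and therefore
$$p_d(\lambda)=\sin^2(d\arcsin\sqrt\lambda)\ge4d^2\lambda/\pi^2\ge\beta/\pi^2.$$
As $p_d$ is non-negative on the spectrum, $T(\mathbf 1_v)\ge a^2p_d(\lambda)\ge1/800$.

*The gap.* Apply the reduction with $\varepsilon=1$ and with $\eta'=\max\{\eta,1/d\}$ in place of $\eta$. The classifier has margin $\eta$. Its size and construction time are $2^{O(d)}$, with an absolute constant in the exponent, and hence polynomial in $|\Phi|$. Put $\Delta=1/(10n)$, and require $g(\mathbf 1_v)\ge\Delta/800$ for all $v$.

If $\Phi$ is unsatisfiable, then $\mathrm{OPT}\le2\Delta$ by Lemma 2(ii).

Suppose that $\Phi$ is satisfiable, and that a tuning meets the goal with $D\le\frac1{10}$. Draw $\mathbf z\in\{0,1\}^n$ with independent coordinates of mean $1/d$. For $v\in S_i$, it agrees with $\mathbf 1_v$ on $S_i$ with probability at least $\frac1d(1-\frac1d)^{d-1}\ge1/(ed)$. For fixed $i$ these events are disjoint, and $g_{F_i}(\mathbf 1_v)=0$ for $v\notin S_i$. Taking expectations in Lemma 2(iii) gives
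$$\sum_i\sum_v|g_{F_i}(\mathbf 1_v)|\le16e\,\eta'dD .$$
By Lemma 2(i), $\sum_vg_{\mathbf C}(\mathbf 1_v)=g_{\mathbf C}(1,\dots,1)\le D$. Summing the requirements of the goal, we find
$$d^2\Delta/800\le(1+16e\,\eta'd)D\le45\,\eta'dD .$$
Thus $D\ge d\Delta/(36000\,\eta')$. The same bound holds if $D>\frac1{10}=d^2\Delta$.

The bounds on OPT in the two cases differ by the factor $\min\{d^2,d/\eta\}/72000$. Since $\log_2N=O(d)$, the claim follows. □

**Proof of Theorem 3.** (a) Consider any tuning. Observing the values from $\mathbf f$ for just a set $\mathbf G$ of features shows that $|g_{\mathbf C}+\sum_{F\in\mathbf G}g_F|\le D$, since the other features sum out. Let $x^+$ and $x^-$ denote the positive and negative parts of $x$, and put $T=\sum_Vg_V^+\ge g$. Then
$$T(\mathbf z)=\Big(g_{\mathbf C}(\mathbf z)+\sum_Fg_F^+(\mathbf z)\Big)+\sum_jg_{C_j}^-(\mathbf z).$$
The first term is at most $D$. The second equals $-g_{\mathbf C}(\mathbf z|_Q)$ for $Q=\{j:g_{C_j}(\mathbf z)<0\}$, and so is also at most $D$. By Proposition 2(b), $g$ has a cover by scopes with total weight at most $2eD$.

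For $\eta>0$, we convert this cover into shifts as in Theorem 1, losing a factor $2/\eta$. Alternatively, we add each weight $w_S$ to the shifts of all class variables in $S$, losing a factor $d$. The proof of Corollary 1 now applies.

(b) Bhangale and Khot [2] show that, for all sufficiently large $k$, the independence number of graphs of degree at most $k$ cannot be approximated in polynomial time within some factor $\Omega(k/\log^2k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Take such a graph for $k=d-1$, with $n$ vertices and independence number $\alpha$.

For each vertex $v$, introduce a uniform binary class variable $C_v$ and a binary feature $F_v$. The parents of $F_v$ are $C_v$ and the class variables of the neighbours of $v$. In its anchor row, where $C_v=1$ and the other parents are 0, the value $F_v=1$ has probability $\frac12$. In all other rows it has probability $1-\eta$, where $\eta=1/(32n^2)$. The instance $\mathbf f$ sets all features to 1. The goal is $g(\mathbf 1_v)\ge\Delta:=1/(10n)$ for all $v$.

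Multiplying each anchor entry by $e^{-\Delta}$ meets the goal. The complementary entry is then multiplied by $2-e^{-\Delta}\in[1,e^\Delta]$. The vertices whose anchor rows are selected by one class combination form an independent set. Hence $\mathrm{OPT}\le2\alpha\Delta$.

Conversely, let a tuning meet the goal with $D\le\frac1{10}$. The empty instance and the partial instance $F_v=0$ give $\|\bar g_{F_v}\|_\infty\le2D$. By Lemma 1, $|g_{F_v}|\le16\eta D$ on ordinary rows. Let $\mathbf z$ be the indicator of a maximum independent set $U$. The class terms and the anchor-row terms of $g(\mathbf z)$ coincide with those of $\sum_{v\in U}g(\mathbf 1_v)$. Together, the two expressions contain at most $2n^2$ further terms, all from ordinary rows. Therefore
$$D\ge g(\mathbf z)\ge\alpha\Delta-32n^2\eta D=\alpha\Delta-D .$$
So $D\ge\alpha\Delta/2$, which also holds if $D>\frac1{10}=n\Delta$. Thus OPT determines $\alpha$ within a factor 4, and the claim follows. □

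## References

1. Anshu, A., Ben-David, S., Kundu, S.: On query-to-communication lifting for adversary bounds. In: Computational Complexity Conference (2021). arXiv:2012.03415
2. Bhangale, A., Khot, S.: UG-hardness to NP-hardness by losing half. Theory Comput. **18**(5), 1–28 (2022)
3. Bolt, J.H.: Bayesian networks: a combined tuning heuristic. In: PGM 2016. PMLR, vol. 52, pp. 37–49 (2016)
4. Bolt, J.H., van der Gaag, L.C.: Balanced tuning of multi-dimensional Bayesian network classifiers. In: ECSQARU 2015. LNAI, vol. 9161, pp. 210–220. Springer (2015)
5. Bolt, J.H., van der Gaag, L.C.: Balanced sensitivity functions for tuning multi-dimensional Bayesian network classifiers. Int. J. Approximate Reasoning **80**, 361–376 (2017)
6. Chan, H., Darwiche, A.: Sensitivity analysis in Bayesian networks: from single to multiple parameters. In: Uncertainty in Artificial Intelligence (2004). arXiv:1207.4124
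7. Chan, H., Darwiche, A.: A distance measure for bounding probabilistic belief change. Int. J. Approximate Reasoning **38**, 149–174 (2005)
8. Cooper, G.F.: The computational complexity of probabilistic inference using Bayesian belief networks. Artif. Intell. **42**, 393–405 (1990)
9. van der Gaag, L.C., de Waal, P.R.: Multi-dimensional Bayesian network classifiers. In: Third European Workshop on Probabilistic Graphical Models, pp. 107–114 (2006)
10. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. **43**, 439–561 (2006)
11. Knop, A., Lovett, S., McGuire, S., Yuan, W.: Log-rank and lifting for AND-functions. In: Symposium on Theory of Computing (2021). arXiv:2010.08994
12. Kulkarni, R., Tal, A.: On fractional block sensitivity. Chicago J. Theor. Comput. Sci. (2016)
13. Kwisthout, J., van der Gaag, L.C.: The computational complexity of sensitivity analysis and parameter tuning. In: Uncertainty in Artificial Intelligence (2008). arXiv:1206.3265
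14. Salmani, B., Katoen, J.-P.: Finding an ε-close minimal variation of parameters in Bayesian networks. In: International Joint Conference on Artificial Intelligence (2023). arXiv:2305.10051
15. Szegedy, M.: Quantum speed-up of Markov chain based algorithms. In: Symposium on Foundations of Computer Science, pp. 32–41 (2004)
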